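# The Price of Limited Dock Space in Freight Consolidation with I.I.D. Daily Orders

Claude

*Autonomous unpublished manuscript*

**Abstract**

Geng and Klabjan (2014) showed that the send-when-full policy can use nearly twice the minimum number of trucks on a single lane with deadlines, splittable orders and identical trucks. We determine how far this factor can be improved when daily orders are independent and identically distributed. Suppose that at most $1/n$ of a truckload is ordered per day, and that less than $H\ge1$ truckloads may stay on the dock overnight, where $n$ and $nH$ are integers. The worst long-run ratio of the best such schedule to the unrestricted optimum is exactly $1+1/m$. Here $m$ is the expected number of rolls of a fair $n$-sided die whose running total is at most $nH$. A threshold policy achieves this guarantee, and an example shows that knowing all future orders does not improve it. Send-when-full is the case $H=1$, and its ratio decreases from $2$ to $e/(e-1)$ as $n$ grows. For lanes of arbitrary volume, we show that its worst ratio also tends to $e/(e-1)$ as the variance-to-mean ratio of the daily weight tends to zero.

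# 1 Introduction

A shipper who pays by the truck gains from waiting, since freight left on the dock can fill a later truck that has to leave anyway. Waiting takes space, however, and many shippers release a truck as soon as they can fill it. Geng and Klabjan (2014) call this the send-when-full policy. They prove that its worst case ratio is 2, and that dispatching only at deadlines is optimal. In their case study the two policies cost the same.

The factor 2 comes from a change in the demand pattern. Suppose that $K$ truckloads of freight with distant deadlines arrive in small daily portions. On each of the next $K$ days, an order of $1/K$ truckloads arrives and must leave at once. Then $K+1$ trucks suffice, but a shipper who keeps less than $H$ truckloads overnight needs at least $2K-H$. On arbitrary instances, therefore, neither small orders nor a larger dock improves the factor.

In this paper we ask how much can be gained when all days are statistically alike. The daily order lists are independent and identically distributed (i.i.d.), with an arbitrary joint distribution of weights and time windows within a day. We compare the best schedule for a dock of size $H$ with the best schedule for an unlimited dock.

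We make three contributions. First, when the daily weight is at most $1/n$ of a truckload and $H\ge1$ is a multiple of $1/n$, we find the exact worst case long-run ratio. For send-when-full it is

$$\frac{1}{1-(1+1/n)^{-n}},$$

and for a large dock it is $1+(1+1/n)/(2H)+O(1/H^2)$. Second, we construct a demand with only two order types on which no schedule for that dock does better, even with hindsight. Third, for lanes of any volume, we give bounds in terms of the variance-to-mean ratio of the daily weight. These show that $e/(e-1)\approx1.582$ is the exact limiting constant for send-when-full as this ratio tends to zero.

Section 2 discusses earlier work, and Section 3 defines the model and the policies. Section 4 contains the exact ratio and the example. Section 5 treats lanes of arbitrary volume.

# 2 Literature Review

The closest work is Geng and Klabjan (2014). We use their model and their covering formulation, and our Theorem 1 adapts their optimality result for send-when-deadline to a limited dock. Their factor 2 is the only earlier guarantee for send-when-full in this model that we know of. Bertazzi and Speranza (2005) analyze a full load policy under constant demand rates, with inventory costs in place of deadlines.

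Stochastic models of consolidation usually trade transportation cost against holding cost. Higginson and Bookbinder (1995) use Markov decision processes, Çetinkaya and Bookbinder (2003) use renewal theory, and Wei et al. (2023) compare time-based, quantity-based and hybrid rules. These papers evaluate or optimize policies under a specified demand process. We take the worst case over distributions, with deadlines that vary from order to order.

Related dispatch problems have recently been studied by competitive analysis. Chiang et al. (2026) consider indivisible items with deadlines that must be assigned to a truck on arrival, and show that First-Fit has ratio $16/7$. Lu et al. (2026) compare online and offline aggregation under Poisson arrivals and additive delay costs. The losses in those models come from not knowing the future. In ours the loss comes entirely from the dock limit.

Two ingredients of our proofs are familiar. Charging a policy whenever its action worsens the offline optimum is the compensated coupling idea of Vera and Banerjee (2021). Balancing the changes of a test function is standard in queueing theory, and the quadratic version goes back to Kingman (1962). The step specific to this problem is Lemma 2, which compares the dock level at which a truck is used with the dock level at which the need for it arose.

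# 3 Problem Setting and Formulations

Orders are placed on days $1,\dots,T$. Each has a positive weight and a finite sending-out deadline, which may be later than $T$. Its *slack* is its deadline minus its placement day. An order may be split among trucks that leave between these two days, inclusive. All trucks have the same price and capacity, and we measure weight in truckloads. We use the following notation.

- $a_t$: total weight placed on day $t$, with $a_t=0$ for $t>T$
- $D_{lu}$: total weight placed on or after day $l$ and due by day $u$
- $f_t$: minimum number of trucks for the orders placed after day $t$
- $\mathrm{OPT}=f_0$: minimum number of trucks for all orders
- $g_t=f_{t-1}-f_t$: number of trucks that the orders of day $t$ add to those needed for all later orders

The $g_t$ are nonnegative integers, and $g_1+\dots+g_T=\mathrm{OPT}$.

## 3.1 Covering model

Geng and Klabjan (2014, Corollary 1 and Theorem 2) show that sending $y_k$ trucks on each day $k$ allows all deadlines to be met if and only if

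$$\sum_{k=l}^{u}y_k\ge\lceil D_{lu}\rceil\qquad\text{for all } l\le u. \tag{1}$$

Their max-flow argument applies equally to real weights. The matrix of (1) is an interval matrix and hence totally unimodular. Linear programming duality gives the following formula.

**Lemma 1.** *The minimum number of trucks for an instance equals the maximum of $\sum\lceil D_{lu}\rceil$ over families of pairwise disjoint intervals $[l,u]$.*

## 3.2 Policies

Let $H\ge1$. A schedule is *$H$-limited* if it meets all deadlines and leaves weight less than $H$ on the dock at the end of every day.

Policy $P_H$ acts each day after the orders are placed. As long as the dock holds weight at least $H$, or holds an order due that day, it dispatches another truck. Each truck is loaded as fully as possible, earliest deadlines first. Thus $P_1$ is send-when-full, and dropping the threshold gives send-when-deadline. We write $\mathrm{tr}$ for the number of trucks used by $P_H$.

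**Theorem 1.** *On every instance, $P_H$ uses the fewest trucks among all $H$-limited schedules.*

The proof is in Appendix A.

## 3.3 Random orders

An *i.i.d. demand* draws a finite list of (weight, slack) pairs for each day, independently and from the same distribution. We write $a$ for the weight of one day and assume that $\rho=\mathbb E a$ is positive and finite. The long-run ratio is

$$r(H)=\lim_{T\to\infty}\frac{\mathbb E\,\mathrm{tr}}{\mathbb E\,\mathrm{OPT}}.$$

Appendix B shows that $\mathbb E\,\mathrm{tr}/T$ and $\mathbb E\,\mathrm{OPT}/T$ both converge. By Theorem 1, a lower bound on $r(H)$ applies to all $H$-limited schedules, including those chosen with hindsight.

# 4 Bounded Daily Weight Case

Fix a positive integer $n$. Let $\xi_1,\xi_2,\dots$ be independent and uniform on $\{1,\dots,n\}$, and let

$$m_j=\sum_{k\ge1}\Pr(\xi_1+\dots+\xi_k\le j).$$

This sequence is nondecreasing, and $m_0=0$. Conditioning on $\xi_1$ gives

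$$m_j=\frac1n\sum_{i=\max(0,j-n)}^{j-1}(1+m_i). \tag{2}$$

**Theorem 2.** *Let $H=h/n$ for an integer $h\ge n$. The supremum of $r(H)$ over all i.i.d. demands with $a\le1/n$ almost surely is*

$$1+\frac1{m_h}.$$

For $j\le n$, recursion (2) gives $m_j=(1+1/n)^j-1$. This settles the case $H=1$.

**Corollary 1.** *Over i.i.d. demands with $a\le1/n$, the worst case long-run ratio of send-when-full is $1/(1-(1+1/n)^{-n})$. It equals $2$ for $n=1$ and decreases to $e/(e-1)$.*

The first running total that exceeds $h$ lies between $h+1$ and $h+n$. By Wald's identity its mean is $(m_h+1)(n+1)/2$. Hence $|m_h-2h/(n+1)|\le1$, and the ratio in Theorem 2 is $1+(1+1/n)/(2H)+O(1/H^2)$. Table 1 lists some values.

| | $n=1$ | $n=2$ | $n=5$ | $n\to\infty$ |
|---|---|---|---|---|
| $H=1$ | 2.000 | 1.800 | 1.672 | 1.582 |
| $H=2$ | 1.500 | 1.390 | 1.321 | 1.272 |
| $H=3$ | 1.333 | 1.257 | 1.209 | 1.176 |

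Table 1: Worst case ratios from Theorem 2, rounded to three decimals.

Sections 4.1 and 4.2 develop tools that hold for every real $H\ge1$ and need no bound on $a$. Sections 4.3 and 4.4 prove the two halves of Theorem 2.

## 4.1 Labeling the trucks

Fix an instance and run $P_H$. Let $x_t$ be the weight on the dock at the end of day $t$, with $x_0=0$. The *level* of a truck is the weight on the dock just before it is loaded.

**Lemma 2.** *The labels $(u,j)$, with $1\le u\le T$ and $1\le j\le g_u$, can be assigned to distinct trucks of $P_H$ so that the following statements hold.*

*(a) If an order on the dock is due on the current day, then the next truck is labeled. Consequently, every unlabeled truck has level at least $H$.*

*(b) If the truck labeled $(u,j)$ leaves on day $t$ with level $\ell$, then*

$$\ell>x_{u-1}+j-1\qquad\text{and}\qquad x_{t-1}\ge x_{u-1}.$$

*Proof.* The *moments* of day $t$ are the instant after its orders are placed and the instant after each of its departures. At such a moment, let $R(s)$ be the weight on the dock that is due by day $s\ge t$. Let $v$ be the minimum number of trucks for the dock contents, regarded as placed on day $t$, together with all later orders. In Lemma 1 we may assume that one interval starts on day $t$, so

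$$v=\max_{s\ge t}\Big(\big\lceil R(s)+D_{t+1,s}\big\rceil+f_s\Big), \tag{3}$$

where $D_{t+1,t}=0$. With $R$ replaced by zero, the right side equals $f_t$. Define the *excess* $\varepsilon=v-f_t\ge0$. It is zero whenever the dock is empty, and it has three further properties.

First, it rises by $g_t$ between the end of day $t-1$ and the first moment of day $t$. Indeed, nothing left on the dock is due on day $t-1$. Any further truck on that day could be postponed, so $v$ does not change.

Second, a departure changes $\varepsilon$ to $\max(\varepsilon-1,0)$. Loading by earliest deadline replaces each $R(s)$ by $\max(R(s)-1,0)$. By (3), this replaces $v$ by $\max(v-1,f_t)$.

Third, $\varepsilon\ge1$ whenever $R(t)>0$. This follows from the term $s=t$ in (3).

We now maintain a stack of labels. When the orders of day $u$ are placed, we push $(u,1),\dots,(u,g_u)$ in this order. A departing truck takes the top label, if there is one. By the first two properties, the size of the stack is always $\varepsilon$. All labels are eventually taken because the dock ends empty. The third property gives (a).

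For (b), it suffices to show that the dock weight exceeds $x_{u-1}+j-1$ at every moment at which $(u,j)$ is on the stack. This covers the moment before its truck leaves and, if that happens on a day $t>u$, the end of day $t-1$.

Suppose the claim first fails at a moment of day $t\ge u$, when the dock weight is $\omega\le x_{u-1}+j-1$. Let $k$ trucks have left between the start of day $u$ and this moment. Each took a label lying above $(u,j)$, and the labels $(u,1),\dots,(u,j)$ remain. Counting the labels pushed on days $u,\dots,t$, we obtain

$$f_{u-1}-f_t\ge k+j. \tag{4}$$

Keep the dates of these $k$ trucks and add $j-1$ trucks on day $t$. We show that they can carry all orders placed on days $u,\dots,t$, even when deadlines later than $t$ are moved to $t$.

Constraint (1) holds for each interval $[l,s]$ with $u\le l\le s<t$, because $P_H$ meets all deadlines. Now consider $[l,t]$ with $u\le l\le t$. We have $x_{l-1}\ge x_{u-1}$, trivially for $l=u$ and by the choice of the first failure for $l>u$. The trucks that left from day $l$ up to the present moment carried a total of

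$$x_{l-1}+a_l+\dots+a_t-\omega\ \ge\ a_l+\dots+a_t-(j-1).$$

Together with the added trucks, they number at least $a_l+\dots+a_t$. So (1) holds for $[l,t]$ as well.

Serving the later orders optimally now gives $f_{u-1}\le k+j-1+f_t$, which contradicts (4). □

There are exactly $\mathrm{OPT}$ labels, so the number of unlabeled trucks is $S=\mathrm{tr}-\mathrm{OPT}$.

To bound $S$, we use a function $\varphi$ with $\varphi(0)=0$ and put $\psi(y)=\varphi(y)-\varphi((y-1)^+)$. A truck of level $\ell$ lowers $\varphi$ of the dock weight by $\psi(\ell)$. Since the dock starts and ends empty,

$$\sum_{\text{trucks}}\psi(\ell)=\sum_{t=1}^T\big[\varphi(x_{t-1}+a_t)-\varphi(x_{t-1})\big]. \tag{5}$$

## 4.2 Averaging over the horizon

The dock weight $x_{u-1}$ depends only on the days before $u$, whereas $g_u$ depends only on day $u$ and later days. To exploit this, we generate the instances for all horizons from one infinite sequence of daily lists. Fix an integer $M$. For a quantity $X$ with value $X_T$ at horizon $T$, define

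$$\langle X\rangle=\frac{2}{M(M+1)}\sum_{T=1}^M\mathbb E X_T.$$

Then $\langle T\rangle=1$ and $\langle\mathrm{OPT}\rangle\ge\langle\sum_t a_t\rangle=\rho$. As $M\to\infty$, the average of a constant tends to zero, and $\langle\mathrm{tr}\rangle/\langle\mathrm{OPT}\rangle$ tends to $r(H)$. Sums over days without stated limits run from $1$ to $T$.

**Lemma 3.** *For every i.i.d. demand and every bounded measurable function $\chi\ge0$ on $[0,H)$,*

$$\Big\langle\sum_u g_u\,\chi(x_{u-1})\Big\rangle\ \ge\ \rho\,\Big\langle\sum_u\chi(x_{u-1})\Big\rangle=\Big\langle\sum_u a_u\,\chi(x_{u-1})\Big\rangle.$$

*Proof.* The variable $x_{u-1}$ is the same for all horizons $T\ge u$, and it is independent of $(a_u,g_u)$. This gives the equality. Let $c_k$ be the expected optimum for horizon $k$, with $c_0=0$. At horizon $T$ we have $\mathbb E g_u=c_{T-u+1}-c_{T-u}$. Summing over $T=u,\dots,M$ gives $c_{M-u+1}$, which is at least $\rho(M-u+1)$. Multiplying by $\mathbb E\chi(x_{u-1})$ and summing over $u\le M$ proves the inequality. □

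## 4.3 Worst case ratio of the threshold policy

*Proof of the upper bound in Theorem 2.* Define

$$\varphi(j/n)=\frac1n\sum_{i=0}^{j-1}(1+m_i),\qquad j=0,1,\dots,$$

and interpolate linearly. The slopes $1+m_j$ are nondecreasing, so $\varphi$ is convex. By (2), $\psi(j/n)=m_j$. Since $\psi$ is linear between consecutive multiples of $1/n$, it is nonnegative and nondecreasing. The identity

$$\varphi(y+1/n)-\varphi(y)=\frac{1+\psi(y)}{n} \tag{6}$$

holds at multiples of $1/n$, and by linearity it holds for all $y\ge0$. Convexity then gives $\varphi(y+a)-\varphi(y)\le a(1+\psi(y))$ for $0\le a\le1/n$.

By Lemma 2, an unlabeled truck has $\psi(\ell)\ge\psi(H)=m_h$, and a truck labeled $(u,j)$ has $\psi(\ell)\ge\psi(x_{u-1})$. Substituting in (5), we get

$$m_hS+\sum_u g_u\,\psi(x_{u-1})\ \le\ \sum_u a_u+\sum_u a_u\,\psi(x_{u-1}).$$

Averaging and applying Lemma 3 with $\chi=\psi$ leaves $m_h\langle S\rangle\le\rho\le\langle\mathrm{OPT}\rangle$. Hence $r(H)\le1+1/m_h$. □

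## 4.4 A tight example

*Proof of the lower bound in Theorem 2.* Fix $0<\eta\le1/n$ and a positive integer $K$. One order is placed each day, independently:

- With probability $1/(n+1)$ it is *urgent*, with weight $\eta$ and slack $0$.
- With probability $n/(n+1)$ it is *patient*, with weight $1/n$ and slack $2K$.

We first bound the optimum. Let $T$ be a multiple of $K$ and divide the days into blocks of length $K$. Let block $i$ have $U_i$ urgent days and patient weight $W_i=(K-U_i)/n$. Both variables have mean $K/(n+1)$ and variance at most $K/4$.

Send a truck on each urgent day. Put the patient orders of block $i$ in the spare room of these trucks in block $i+1$, and send any remainder on the last day of block $i+1$. The remainder needs at most $1+\eta K+|W_i-U_{i+1}|$ trucks, and $\mathbb E|W_i-U_{i+1}|\le\sqrt K$. The patient orders of the last block need at most $K$ trucks. Therefore

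$$\lim_{T\to\infty}\frac{\mathbb E\,\mathrm{OPT}}{T}\le\frac1{n+1}+\eta+\frac2{\sqrt K}. \tag{7}$$

We next bound every $H$-limited schedule by a process that ignores the urgent weight. Let $p_t\in\{0,1/n\}$ be the patient weight of day $t$, and let $z_0=0$. Set $b_t=1$ if day $t$ is urgent or $z_{t-1}+p_t\ge H$, and set $b_t=0$ otherwise. Let

$$z_t=(z_{t-1}+p_t-b_t)^+.$$

Each $z_t$ is a multiple of $1/n$ in $[0,H)$.

Every $H$-limited schedule satisfies $\sum_{k\le t}y_k\ge\sum_{k\le t}b_k$ for all $t\le T$. To see this, suppose that it first fails on day $t$. Then $b_t=1$ and $y_t=0$. So day $t$ is not urgent, and $z_{t-1}+p_t\ge H$. Let $l\le t$ be the last day with $z_{l-1}=0$. By the choice of $t$, we have $\sum_{k=l}^ty_k\le\sum_{k=l}^{t-1}b_k$. The weight that the schedule leaves on the dock at the end of day $t$ is thus at least

$$\sum_{k=l}^tp_k-\sum_{k=l}^{t-1}b_k=z_{t-1}+p_t\ge H,$$

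a contradiction.

It remains to count the days with $b_t=1$. Take $\varphi$ and $\psi$ from Section 4.3. On a patient day with $b_t=1$ we have $z_{t-1}+p_t=H$ exactly. Hence, by (6),

$$\varphi(z_t)-\varphi(z_{t-1})=\begin{cases}-\psi(z_{t-1})&\text{on an urgent day,}\\[2pt] \dfrac{1+\psi(z_{t-1})}{n}-m_hb_t&\text{on a patient day.}\end{cases}$$

The terms containing $\psi$ cancel in expectation. If $N$ is the number of patient days with $b_t=1$, then summing over $t$ gives

$$\mathbb E\varphi(z_T)=\frac{T}{n+1}-m_h\,\mathbb E N.$$

The left side lies in $[0,\varphi(H)]$. Adding the $T/(n+1)$ expected urgent days to $\mathbb E N$, we obtain

$$\lim_{T\to\infty}\frac{\mathbb E\,\mathrm{tr}}{T}\ge\frac1{n+1}\Big(1+\frac1{m_h}\Big).$$

Dividing by (7) and letting $\eta\to0$ and $K\to\infty$ completes the proof. □

The example combines same-day orders with very long windows. It is therefore consistent with the case study of Geng and Klabjan (2014), where the windows were shorter than a week.

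# 5 Consolidation on Lanes of Arbitrary Volume

A busy lane may receive a truckload or more each day, made up of many small orders. Theorem 2 says nothing useful about such a lane. In this section we replace the bound on $a$ by a bound on

$$\alpha=\frac{\operatorname{Var}(a)}{\rho}.$$

If the daily number of orders is Poisson and their weights are i.i.d. and at most $\bar w$, then $\alpha\le\bar w$, whatever the volume. Also, $a\le1/n$ implies $\alpha\le1/n$.

## 5.1 Large docks

**Theorem 3.** *For every i.i.d. demand with finite $\alpha$ and every real $H\ge1$,*

$$r(H)\le1+\frac{2+\alpha}{2H-1}.$$

*Proof.* Take $\varphi(y)=y^2/2$, so that $\psi(\ell)\ge\ell-1/2$. By Lemma 2(b), the trucks labeled $(u,1),\dots,(u,g_u)$ contribute at least $g_ux_{u-1}+g_u^2/2-g_u$ to the left side of (5). Thus

$$\Big(H-\frac12\Big)S+\sum_u\Big(g_ux_{u-1}+\frac{g_u^2}2-g_u\Big)\le\sum_u\Big(a_ux_{u-1}+\frac{a_u^2}2\Big).$$

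From $g_u^2\ge2\rho g_u-\rho^2$ we get $\langle\sum_ug_u^2\rangle\ge\rho^2$. Lemma 3 with $\chi(x)=x$ now gives

$$\Big(H-\frac12\Big)\langle S\rangle\le\langle\mathrm{OPT}\rangle+\frac{\operatorname{Var}(a)}2\le\Big(1+\frac\alpha2\Big)\langle\mathrm{OPT}\rangle.\qquad\square$$

By Theorem 2, the order $1/H$ cannot be improved under any fixed positive bound on $\alpha$.

## 5.2 Worst case ratio of send-when-full

**Theorem 4.** *For every i.i.d. demand with $\alpha\le1$,*

$$r(1)\le\big(1+\alpha^{1/3}\big)\frac{e}{e-1}.$$

*Consequently, the supremum of $r(1)$ over i.i.d. demands with $\alpha\le\alpha_0$ tends to $e/(e-1)$ as $\alpha_0\downarrow0$.*

*Proof.* The second statement follows from the first and from Corollary 1 with $n\ge1/\alpha_0$. We prove the first.

Call a truck *partial* if its level is below $1$, and *full* otherwise. A partial truck empties the dock, so it is the last truck of its day. It leaves because an order is due, and that order was on the dock at all earlier departures of the day. By Lemma 2(a), all trucks of such a day are labeled. Also, at most one truck leaves after day $T$, since $x_T<1$.

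Take

$$\varphi(y)=\int_0^ye^{z-\lfloor z\rfloor}\,dz,\qquad w(y)=e^{\min(y,1)}.$$

Then $\psi=w-1$, and $\varphi'\le w$ wherever the derivative exists. Both $\varphi$ and $w$ are nondecreasing with Lipschitz constant $e$. Each unlabeled truck has $\psi(\ell)=e-1$. Writing $\Delta_t=\varphi(x_{t-1}+a_t)-\varphi(x_{t-1})$, we can rearrange (5) as

$$(e-1)\,\mathrm{tr}=e\,\mathrm{OPT}+Z,\qquad Z=\sum_t\Delta_t-\sum_{\text{labeled}}w(\ell). \tag{8}$$

In Cases 1 and 2 we show that $\langle Z\rangle\le e\alpha^{1/3}\rho+o(1)$ as $M\to\infty$. This suffices because $\rho\le\langle\mathrm{OPT}\rangle$.

Case 1: $\rho\le\alpha^{1/3}$. We have $\Delta_t\le a_tw(x_{t-1})+ea_t^2/2$. A truck labeled $(u,j)$ has $w(\ell)\ge w(x_{u-1})$. Lemma 3 with $\chi=w$ gives

$$\langle Z\rangle\le\frac e2\,\mathbb E a^2=\frac e2\,\rho(\rho+\alpha)\le e\alpha^{1/3}\rho.$$

Case 2: $\alpha^{1/3}<\rho\le1$. Let

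$$\beta=\frac{e^\rho-1}{\rho},\qquad\chi(x)=\beta e^{\min(x,1-\rho)},\qquad\delta=(\beta-1)e^{1-\rho}.$$

Convexity of the exponential gives $1\le\beta\le(1+e^\rho)/2$.

We have $\varphi(x+\rho)-\varphi(x)\le\rho\chi(x)$. For $x\le1-\rho$ this is an equality. For larger $x$ it holds because the integral of $e^{z-\lfloor z\rfloor}$ over an interval of length $\rho$ is largest on $[1-\rho,1]$. Therefore

$$\Delta_t\le\rho\chi(x_{t-1})+e(a_t-\rho)^+. \tag{9}$$

Define the *balance* of the truck labeled $(u,j)$ as $w(\ell)-\chi(x_{u-1})$. There are three possibilities.

- A full truck has balance at least $e-\beta e^{1-\rho}=(e^\rho-\beta)e^{1-\rho}\ge\delta\ge0$.
- A partial truck that is not the first of its day has balance at least $w(x_{u-1})-\chi(x_{u-1})\ge-\delta$. The labeled full truck just before it offsets this deficit.
- A partial truck that is the first of day $t$ has $\ell=x_{t-1}+a_t\ge x_{u-1}+a_t$, by Lemma 2(b). Since $w(x+\rho)=e^\rho e^{\min(x,1-\rho)}\ge\chi(x)$, its balance is at least $-e(\rho-a_t)^+$.

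Summing the balances and allowing for one truck after day $T$, we get

$$\sum_{\text{labeled}}w(\ell)\ge\sum_ug_u\chi(x_{u-1})-e\sum_t(\rho-a_t)^+-e.$$

Together with (9) and Lemma 3, this yields

$$\langle Z\rangle\le e\,\mathbb E|a-\rho|+o(1)\le e\sqrt{\alpha\rho}+o(1)\le e\alpha^{1/3}\rho+o(1).$$

Case 3: $\rho>1$. The number of trucks equals the total weight plus the total unused capacity. A partial truck that is not the first of its day is labeled and follows a labeled full truck on that day. There are thus at most $\mathrm{OPT}/2$ such trucks. A partial truck that is the first of day $t\le T$ has unused capacity at most $(1-a_t)^+\le|a_t-\rho|$. Hence

$$\langle\mathrm{tr}\rangle\le\rho+\frac{\langle\mathrm{OPT}\rangle}2+\sqrt{\alpha\rho}+o(1)\le\Big(\frac32+\sqrt\alpha\Big)\langle\mathrm{OPT}\rangle+o(1).$$

Since $3/2<e/(e-1)$ and $\sqrt\alpha\le\alpha^{1/3}$, the bound follows. □

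# A Proof of Theorem 1

*Proof.* Policy $P_H$ is $H$-limited by construction. Let it send $y^H_k$ trucks on day $k$, and let another $H$-limited schedule send $y_k$. Suppose that $t$ is the first day with $\sum_{k\le t}y^H_k>\sum_{k\le t}y_k$. Then $y^H_t\ge1$, and

$$\sum_{k=l}^ty_k\le\sum_{k=l}^ty^H_k-1\qquad\text{for all }l\le t. \tag{10}$$

Consider the last truck of $P_H$ on day $t$. If an order due on day $t$ is on the dock just before it is loaded, call the orders due by day $t$ *relevant*. Otherwise call all orders relevant. In both cases, $P_H$ loads relevant weight before any other.

Let $l\le t$ be the last day into which $P_H$ carries over no relevant weight. Every truck on days $l,\dots,t$ before the one under consideration leaves some relevant weight behind. Each therefore carries a full load of relevant weight. The relevant weight on the dock just before the last truck equals the relevant weight placed on days $l,\dots,t$, minus $\sum_{k=l}^ty^H_k-1$ truckloads.

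By (10), the other schedule leaves at least this much relevant weight at the end of day $t$. In the first case the amount is positive, so a deadline is missed. In the second case it is at least $H$. Both are contradictions. □

# B Existence of the Long-Run Ratio

Let $c_T$ and $c^H_T$ be the expectations of $\mathrm{OPT}$ and $\mathrm{tr}$ at horizon $T$. Sending every order on its placement day is $H$-limited, so Theorem 1 gives

$$\rho T\le c_T\le c^H_T\le(\rho+1)T.$$

Serving two consecutive blocks of days separately gives $c_{T+T'}\le c_T+c_{T'}$. For the limited dock, run $P_H$ through day $T$, clear the dock that day with at most $\lceil H\rceil$ further trucks, and restart $P_H$. This schedule is $H$-limited, so Theorem 1 gives $c^H_{T+T'}\le c^H_T+c^H_{T'}+\lceil H\rceil$. Fekete's lemma, applied to $c_T$ and to $c^H_T+\lceil H\rceil$, shows that $c_T/T$ and $c^H_T/T$ converge. Both limits are at least $\rho>0$.
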